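# A nearly linear-time algorithm for the orbit problem over small-base solvable and Γ_d groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orbit problem asks whether a permutation group $G\le S_n$ maps one given string to another. A model checker that uses symmetry reduction meets this problem at every new state. Lin and Zhou solved it in linear time for cyclic groups and asked for further classes with equally fast algorithms. We consider, for fixed $d$, the class $\Gamma_d$ of groups whose nonabelian composition factors embed in $S_d$. It contains all solvable groups. For these groups we solve the orbit problem, and compute canonical forms and stabilisers, in deterministic time $n\cdot\mathrm{polylog}(n|G|)$. The group is preprocessed once, at the same cost per generator. The preprocessing is deterministic for solvable groups and Monte Carlo otherwise. The time per string is therefore $n\cdot\mathrm{polylog}\,n$ for groups of quasi-polynomial order, and $n^{1+o(1)}$ for order $2^{n^{o(1)}}$. Under the online matrix-vector conjecture, the latter bound does not extend to order $2^{n^\varepsilon}$ for any $\varepsilon>0$.

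**Keywords:** symmetry reductions · orbits · canonical forms · solvable groups

## 1 Introduction

A model checker that exploits symmetry stores only one state from each orbit. For a system with $n$ processes, a state is a string in $\Sigma^n$, and the symmetries form a group $G\le S_n$ that permutes its positions. The *orbit problem* asks whether two states lie in the same $G$-orbit [6]. One usually wants more, namely a *canonical form*: a function that selects one state in each orbit, so that visited orbits can be kept in a table. This function is evaluated at every new state, so its cost should be close to the cost of reading the state.

> **Example 1.** Let $q\equiv1\pmod 4$ be prime. Place a process at each element of $\mathbb F_q$, and link two processes when their difference is a nonzero square. The symmetries are the maps $y\mapsto ay+b$ with $a$ a nonzero square. They form a primitive solvable group of order $q(q-1)/2$. Applying all of them to a state takes $\Theta(q^3)$ steps.

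In general the orbit problem is as hard as graph isomorphism [6]. Clarke et al. [5] listed tractable cases, among them groups of polynomial order, which they treat by enumeration. For $\Gamma_d$ groups, polynomial-time algorithms follow from the work of Luks [17], Babai, Cameron and Pálfy [1], and Babai and Luks [3]. These algorithms still enumerate every primitive group that they meet. Later work improved the dependence of the exponent on $d$ when all composition factors embed in $S_d$ [10, 11, 21]. It does not give nearly linear bounds.

Lin and Zhou [16] argued that polynomial time is too weak a guarantee for model checking. They gave a linear-time algorithm for cyclic groups. Pointing to $\Gamma_d$, they asked which other classes admit such algorithms.

Computational group theory has a matching standard of efficiency. An algorithm for $G=\langle S\rangle$ is *nearly linear* if it takes time $n|S|\,\mathrm{polylog}(n|G|)$. On *small-base* groups, that is, groups of quasi-polynomial order, this is linear up to logarithmic factors. Order, membership and composition series can be computed in nearly linear time [2, 4, 25]. To our knowledge, no such bound was available for the orbit problem or for set stabilisers, even for solvable groups of polynomial order.

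**Contributions.** For fixed $d$, we solve the orbit problem and compute canonical forms in nearly linear time for every $\Gamma_d$ group (Theorem 1). Randomness is used only in preprocessing nonsolvable groups. The algorithm accepts arbitrary nested sets and tuples, such as states in which processes store identifiers of other processes.

As consequences, set stabilisers, centralisers and intersections of $\Gamma_d$ groups take nearly linear time. A hypergraph with $m$ edges can be canonised under a $\Gamma_d$ group in time $m\cdot n^{O(1)}$, whereas the bounds in [20, 21, 24] are polynomial in $m$.

The exponent of $\log|G|$ depends on $d$, and we do not optimise it. For cyclic groups of very large order, the bound of [16] remains better. However, under the online matrix-vector conjecture, some power of $\log|G|$ is unavoidable even for abelian groups (Proposition 3).

We use several known ideas:

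- the canonical cosets of Babai and Luks [3];
- the replacement of subobjects by cosets, due to Miller [20] and to Schweitzer and Wiebking [24];
- affine actions on chief factors, as in Glasby and Slattery [9];
- the divide-and-conquer for linear groups of Luks [18] and of Luks and Miyazaki [19];
- the doubling method of Karp, Miller and Rosenberg [14].

There are two new steps. First, all of Luks's branching is moved from the $n$ positions to auxiliary sets of size $\mathrm{polylog}|G|$, while the cost stays linear in the input. This leaves the affine groups of a line, as in Example 1, with an arbitrary coset attached to each point. Second, we solve that case without trying each point in turn as the origin.

**Organisation.** Section 2 fixes notation and lists the results that we cite. Section 3 states the main theorem and reduces it to lines. Section 4 treats lines. Section 5 and the appendix supply the preprocessing. Section 6 gives open questions.

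## 2 Preliminaries

**General notation.** We fix $d$, and all implied constants may depend on it. Throughout, $G=\langle S\rangle\le S_n$ lies in $\Gamma_d$.

An *object* is a letter, a point of $[n]=\{1,\dots,n\}$, or a finite tuple or set of objects. Its *size* $s$ is the number of nodes in its syntax tree. The group acts on objects by moving points and fixing letters. A string $v$ is the object $\{(i,v_i):i\in[n]\}$.

**Complexity analysis.** Put $\ell=\log(2ns|G|)$, with $s=1$ during preprocessing. A quantity is *small* if it is $\ell^{O(1)}$. We use a RAM with $O(\log(ns))$-bit words, and each letter fits in a word. Counting bit operations would only change the exponent of $\ell$.

**Groups.** Groups act on the left. A *coset* is a left coset $gH$ of a subgroup of $G$. The group acts on cosets by multiplication, on its invariant sections by conjugation, and trivially on integers. The nonabelian composition factors of any section of $G$ have order at most $d!$. So the following result applies to all of these sections.

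**Proposition 1** ([1]). *There is a constant $c=c(d)$ with the following property. If the nonabelian composition factors of a permutation group of degree $k$ have order at most $d!$, then the group has order $2^{O(k)}$. If it is also primitive, it has order at most $k^c$.*

We also use the following part of the nearly linear library.

**Proposition 2** ([2, 4, 26]; see [25, Sections 4.4, 4.5, 6.2, 7.1, 7.2]). *In time $n|S|\ell^{O(1)}$ one can compute a composition series $(G_i)$ of $G$, a base of $G$ of size at most $\ell$, and, for each $G_i$, a small strong generating set for this base with Schreier trees of small depth. The algorithm is Monte Carlo, with error probability at most $1/n$. For solvable $G$ it can be made deterministic.*

**Finite fields.** Multiplying $m$ linear polynomials and interpolating at $m$ points each take $m\cdot\mathrm{polylog}\,m$ field operations [8].

Rónyai [23] finds irreducible submodules, and decomposes semisimple algebras, in deterministic polynomial time given an oracle for factoring polynomials. In characteristic $p$, Berlekamp's deterministic factoring algorithm takes $p$ times a polynomial in the input length [8]. Every prime divisor of $|G|$ is at most $n$. So in small dimension these tasks cost $n\ell^{O(1)}$.

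Finally, Katz [15] proved that if $\theta$ has degree $a\ge2$ over $\mathbb F_Q$ and $\psi$ is a nontrivial multiplicative character of $\mathbb F_Q(\theta)$, then
$$\Big|\sum_{y\in\mathbb F_Q}\psi(\theta+y)\Big|\le(a-1)\sqrt Q.\tag{1}$$

**Locators.** Let $K\le G$ act on a set. A *locator* for $K$ assigns to each element $x$ a nonempty set $\lambda(x)\subseteq K$ such that

- **(L1)** $\lambda(hx)=h\lambda(x)$ for all $h\in K$;
- **(L2)** $\hat x:=g^{-1}x$ is the same for all $g\in\lambda(x)$.

Then $x\mapsto\hat x$ is a canonical form, and $\lambda(x)=\{g\in K:g\hat x=x\}$ is a coset of $\mathrm{Stab}_K(\hat x)$. To *locate* $x$ is to compute $\lambda(x)$. The following rules are standard [3, 24].

**Lemma 1.**

1. *(Refinement.) Suppose that $\alpha(x)=gH\subseteq K$ is a coset and that $\alpha$ satisfies (L1). If $\lambda_H$ is a locator for $H$, then $x\mapsto g\lambda_H(g^{-1}x)$ is a locator for $K$.*
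2. *(Branching.) If $H\le K$ has index $k$, then $x$ can be located under $K$ by locating $k$ images of $x$ under $H$.*
3. *(Replacement.) If $\varphi$ is equivariant, $\varphi(x)$ has the same stabiliser as $x$, and $\lambda$ is a locator, then $\lambda\circ\varphi$ is a locator.*

*Proof.* In (1), the group $H$ is constant on the orbit of $x$. By (L1) for $H$, the result does not depend on the choice of $g$. Choosing $hg$ for $hx$ gives (L1), and (L2) is inherited.

In (2), write $K=\bigcup_i Ha_i$. The set of $H$-canonical forms of the $a_ix$ depends only on the orbit $Kx$. Let $\hat x$ be its least member. The union of the sets $a_i^{-1}\lambda_H(a_ix)$, over those $i$ that give $\hat x$, is $\{g\in K:g\hat x=x\}$.

In (3), (L1) is clear. If $g,g'\in\lambda(\varphi(x))$, then $g'g^{-1}$ fixes $\varphi(x)$ and hence fixes $x$. This gives (L2). ∎

Suppose that $x_1,\dots,x_m$ have been located by the same locator. The *tag* of $x_i$ is the pair $(\rho_i,\lambda(x_i))$, where $\rho_i$ is the rank of $\hat x_i$ among the distinct canonical forms in this family. Moving the whole family by $h\in K$ moves each tag by $h$. Equal ranks come with cosets of the same subgroup, and
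$$hx_i=x_j\iff h\cdot\mathrm{tag}(x_i)=\mathrm{tag}(x_j).\tag{2}$$

Our algorithms make auxiliary choices of blocks, subspaces and coordinates. These are always made by a fixed rule, from $K$ and from data that are constant on the $K$-orbit of the input. They therefore respect (L1).

## 3 Reducing to affine groups of a line

Our main result is the following.

**Theorem 1.** *Fix $d$. A group $G=\langle S\rangle\le S_n$ in $\Gamma_d$ can be preprocessed in time $n|S|\log^{O(1)}(2n|G|)$ so that the following holds. Given an object $X$ of size $s$, a deterministic algorithm computes a canonical form of $X$ under $G$, an element of $G$ that maps $X$ to it, and generators of $\mathrm{Stab}_G(X)$, in time*
$$(n+s)\log^{O(1)}(2ns|G|).$$
*The preprocessing is deterministic if $G$ is solvable. Otherwise it is Monte Carlo, with error probability at most $1/n$.*

The canonical form may depend on the outcome of the preprocessing. Comparing two canonical forms solves the orbit problem.

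We first explain why $\log|G|$ must appear. The online matrix-vector (OMv) conjecture says that, for every $\eta>0$, no bounded-error algorithm multiplies an $N\times N$ Boolean matrix by $N$ vectors, presented one at a time, in time $O(N^{3-\eta})$.

**Proposition 3.** *Assume the OMv conjecture, and let $0<\delta<\varepsilon\le1$. No bounded-error algorithm with polynomial preprocessing solves the orbit problem in time $O(n^{1+\varepsilon-\delta})$ per query for all elementary abelian $2$-groups $G\le S_n$ of order at most $2^{n^\varepsilon}$.*

*Proof.* Let $A$ be an $n_1\times n_2$ Boolean matrix with $n_1=\lfloor n_2^{1/\varepsilon}\rfloor$. By [12, Section 2.2], the conjecture rules out computing Boolean products $x^{\mathsf T}Ay$ in time $O(n_1^{1-\delta/2}n_2)$ each, even after polynomial preprocessing of $A$.

Take one pair of points for each row and one for each column. Let $g_j$ swap the pair of column $j$ and the pairs of all rows $i$ with $A_{ij}=1$. These elements generate an elementary abelian group of order $2^{n_2}\le 2^{n^\varepsilon}$.

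Given $x$ and $y$, obtain $y'$ by keeping each $1$ of $y$ independently with probability $1/2$. Let the string $v$ read $00$ on the rows with $x_i=0$, and $01$ on all other pairs. Obtain $w$ from $v$ by swapping the column pairs with $y'_j=1$.

Only $\prod_j g_j^{y'_j}$ can map $v$ to $w$. It does so exactly when $\sum_jA_{ij}y'_j$ is even for every $i$ with $x_i=1$. This has probability $1$ if $x^{\mathsf T}Ay=0$, and at most $1/2$ otherwise. Polylogarithmically many independent repetitions give the forbidden algorithm. ∎

The next proposition lists what the preprocessing provides. It is proved in Section 5.

**Proposition 4.** *From the output of Proposition 2 one can compute, deterministically and in time $n\ell^{O(1)}$, data with the following properties.*

**(P1)** *Elements, subgroups and cosets have unique encodings of small length, and each coset has a standard representative. The following can be computed in small time:*

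- *products, inverses and images of points;*
- *the subgroup generated by a small set, its order, and membership in it, with a straight-line program in the given generators;*
- *$H\cap N$, and factorisations of elements of $NH$, when $H$ normalises $N$;*
- *stabilisers and kernels of actions on small sets;*
- *kernels and preimages for homomorphisms from subgroups of $G$ to $\mathrm{AGL}(1,\mathbb F)$, for the fields $\mathbb F$ in (P2).*

**(P2)** *There is a chief series $G=N_0>\dots>N_\nu=1$, and each factor $M=M_j=N_j/N_{j+1}$ has a* frame. *This is a small $G$-set $D$ together with subgroups $W_i$, $i\in D$, that generate $M$ and satisfy $gW_ig^{-1}=W_{gi}$. If $M$ is nonabelian, the $W_i$ are its simple factors. If $M$ is abelian, there is a finite field $\mathbb F$ such that each $W_i$ is a one-dimensional $\mathbb F$-space on which the stabiliser of $i$ acts by scalars.*

**(P3)** *For each such field there is a fixed generator $\zeta$ of the Hall subgroup of $\mathbb F^*$ for the primes dividing $|G|$. Any $v\in\mathbb F^*$ can be written in small time as $v_0\zeta^e$, where $v_0$ has order coprime to $|G|$.*

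**(P4)** *Some term $F=N_f$ centralises every $M_j$, and hence is nilpotent. If $M_j$ is abelian and $j<f$, then for each $i\in D$ the stabiliser of $i$ induces a group of small order on $W_i$.*

**(P5)** *For each $i\in[n]$, the coset $\{g\in G:g(i_0)=i\}$ is stored, where $i_0$ is the least point in the orbit of $i$.*

**Spaces.** Fix a factor $M$ and its frame. For $\Delta\subseteq D$, put $M_\Delta=\langle W_i:i\in\Delta\rangle$. Let $K\le G$ stabilise $\Delta$. A *$\Delta$-space* for $K$ is a coset space $B$ of $M_\Delta$ with an action of $K$, computable in small time, such that
$$h(xb)=(hxh^{-1})(hb)\qquad(h\in K,\ x\in M_\Delta,\ b\in B).$$
Spaces arise in three ways. In each case (P1) and linear algebra provide the encoding, with standard representatives as base points.

- **(S1)** If $K$ fixes the coset $gHN_j$, then the cosets of $HN_{j+1}$ inside it form a $D$-space for the factor $M_j$.
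- **(S2)** Let $M$ be abelian, and let $K$ act on a $K$-invariant section $U=U_1/U_2$ of $M$ by affine maps $u\mapsto hu+c_h$. The same formula makes $M/U_2$ a $D$-space containing $U$. It suffices to know $c_h$ for the generators of $K$, because (P1) gives straight-line programs.
- **(S3)** Let $\Delta=\Delta_1\sqcup\Delta_2$, with both parts $K$-invariant. The $M_{\Delta_2}$-orbits form a $K$-invariant partition of $B$. The set of classes is a $\Delta_1$-space for $K$, and each class is a $\Delta_2$-space for its stabiliser.

Next, let $\chi:K\to\mathbb F^*$ be a homomorphism. Put $C=\chi(K)$, and let $E=\mathbb F_p(C)$ be the subfield generated by $C$. A *scalar space* is an $E$-space of small dimension on which $K$ acts by maps $v\mapsto\chi(h)v+c_h$. If $M$ is abelian, every $\{i\}$-space is a scalar space.

If a scalar space has dimension at least two, then the cosets of a proper nonzero $E$-subspace form an invariant partition. The quotient is a scalar space for $K$, and each class is a scalar space for its stabiliser. Their dimensions over $\mathbb F_p$ add up to that of the original space.

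A scalar space of dimension one is a *line*, and we identify it with $E$. The translations induced by $K$ form an $E$-subspace. So either $K$ induces $E\rtimes C$, or it induces a copy of $C$. In the second case it fixes a point, which we take as the origin. We call the line *Frobenius* if $K$ induces $E\rtimes C$ with $C\ne1$.

**Lemma 2.** *A point of a scalar space or of a $\Delta$-space can be located in small time.*

*Proof.* Consider first a point $v$ of a line. If $K$ induces $E\rtimes C$, take $\hat v=0$. Otherwise write $C=\langle\zeta^k\rangle$, with $k$ dividing the order of $\zeta$. Put $\hat0=0$, and for $v=v_0\zeta^e$ put $\hat v=v_0\zeta^{e\bmod k}$. In both cases (P1) gives $\{h:h\hat v=v\}$.

Given an invariant partition, we can locate the class of the point, refine, and then locate the point within its class. This reduces a scalar space to a small number of lines.

Now consider a $\Delta$-space. If $|\Delta|=1$, then it is a scalar space or has at most $d!$ points, and we are done. If $K$ is intransitive on $\Delta$, use the partition (S3). Otherwise choose a system of $k\ge2$ blocks of $\Delta$ on which $K$ acts primitively, and branch to the kernel of this action. The kernel has index at most $k^c$.

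Suppose that $|\Delta|=\delta$ and that the $K$-orbits on $\Delta$ have size at most $o$. We claim that the cost is at most
$$(2\delta-1)\,o^{c+1}\tag{3}$$
units, where a unit is a small amount of time. By induction, the intransitive case costs at most $(2\delta-2)o^{c+1}+1$ units. In the transitive case we may take $o=\delta$, and the cost is at most
$$k^c\big((2\delta-1)(\delta/k)^{c+1}+1\big)\le(2\delta-1)\delta^{c+1}.$$
This proves (3). Since $D$ is small, the lemma follows. ∎

**Lemma 3.** *A tuple of $m$ cosets, integers and points of spaces can be located under $K$ in time $m\ell^{O(1)}$.*

*Proof.* To locate a coset $gH$, treat $gHN_1,\dots,gHN_\nu$ in turn, refining after each. At every stage the current group fixes the image of the previous coset. So (S1) and Lemma 2 apply to the next one.

For a tuple, refine by one entry at a time. The accumulated group element is applied to an entry only when that entry is reached. ∎

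A *record* is a triple consisting of a *key*, an integer and a coset. A *keyed set over $B$* is a nonempty set of records with distinct keys in $B$. Here $B$ is a space or a set $G/H$. Algorithm 1 locates a keyed set, given an invariant partition of $B$.

> **Algorithm 1: Splitting a keyed set**
>
> **Input:** a keyed set $X$ over $B$, and a $K$-invariant partition $\bar B$ of $B$.
>
> **Output:** $\lambda(X)$.
>
> 1. Partition $X$ into nonempty parts $X_b$, according to the class $b\in\bar B$ that contains the key.
> 2. Locate each $X_b$ under $K$. To do so, locate $b$, refine, and recurse on the resulting keyed set over a single class.
> 3. Form the keyed set $\bar X=\{(b,\mathrm{tag}(X_b))\}$ over $\bar B$.
> 4. Locate $\bar X$ recursively, and return the result.

By (2), the map $X\mapsto\bar X$ is equivariant and preserves stabilisers. So the algorithm is correct by replacement. If $|X|=m$, then the recursive calls in Step 2 receive $m$ records in total, and the call in Step 4 receives at most $m$. Every record has a small encoding. All remaining work takes time $m\ell^{O(1)}$.

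**Lemma 4.** *Let $\tau\ge1$. Suppose that, for all factors $M_j$ with $j<k$, keyed sets of $m$ records over $\{i\}$-spaces can be located in time $m\tau$. Then, for $H\ge N_k$, keyed sets of $m$ records over $G/H$ can be located under any $K\le G$ in time $m\tau\ell^{O(1)}$.*

*Proof.* First take a keyed set over a $\Delta$-space of one of these factors. Run the recursion on $\Delta$ from Lemma 2, using Algorithm 1 for the partitions (S3). By the remarks above, the cost *per record* satisfies the same recurrences as before. So (3) bounds it by $\tau\ell^{O(1)}$.

Now let the keys lie in $G/H$. For $j=k-1,\dots,0$, apply Algorithm 1 to the partition given by the map $G/HN_{j+1}\to G/HN_j$. Lemma 3 locates the classes. By (S1), the recursive calls in Step 2 are of the kind just treated. After $k\le\ell$ rounds a single record remains, and Lemma 3 locates it. ∎

## 4 Locating sets on a line

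We start with rotations. Here the letters are records, and the group moves them as well.

**Lemma 5.** *A sequence of $m$ records, considered up to rotation, can be located in time $m\ell^{O(1)}$.*

*Proof.* Index the records $x_i$ by $\mathbb Z_m$, and let $t_i^0$ be their tags. Let $t_i^{k+1}$ be the tags of the pairs $(t_i^k,t_{i+2^k}^k)$. By Lemma 3, each round takes time $m\ell^{O(1)}$. By (2) and induction, $ht_i^k=t_j^k$ holds exactly when $hx_{i+a}=x_{j+a}$ for all $0\le a<2^k$.

Stop when $2^k\ge m$, and return the union $\Lambda$ of the cosets in the tags of least rank. This union does not depend on where the indexing starts, and it satisfies (L1). If $g,g'\in\Lambda$, then $g'g^{-1}$ maps one of these tags to another. It therefore fixes the sequence up to rotation, which gives (L2). ∎

**Lemma 6.** *A keyed set of $m$ records can be located in time $m\ell^{O(1)}$ if its keys lie*

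1. *in a line that is not Frobenius, or*
2. *in $G/H$, where $H\ge F$.*

*Proof.* (1) If $C=1$, then $E=\mathbb F_p$ and $K$ acts by translations. These preserve the cyclic order of the keys, so Lemma 5 applies.

Otherwise $K$ fixes the origin. Group the records by the $K$-orbit of their key, and order the groups by the canonical forms of their keys. Within a nonzero orbit, the exponents in (P3) define an invariant cyclic order. Locate each group by Lemma 5, and then locate the tuple of the resulting cosets.

(2) We verify the hypothesis of Lemma 4 for $k=f$, with $\tau$ small. For a nonabelian factor, an $\{i\}$-space has bounded size. Branch to the kernel of the action on it. Sorting by keys then turns the keyed set into a tuple.

For an abelian factor, branch to $\ker\chi$, which has small index by (P4). Then apply Algorithm 1 along subspaces until lines are reached. All of these lines have $C=1$, so part (1) applies. Dimensions add up in each split, so the cost per record is small. ∎

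Below $F$, the group $C$ can have order close to $n$, and branching over it would be too expensive. We shall instead find an equivariant coset of a proper subgroup. Our tool is the following.

**The leading-coefficient step.** Let $K$ act by affine maps on a space of polynomials in $T$, possibly with vector coefficients. Assume that the linear parts do not increase degrees. Let $P$ be a polynomial that $K$ does not fix, and let $e$ be the largest degree of $hP-P$ over the generators $h$ of $K$.

Then $K$ fixes $P$ modulo polynomials of degree at most $e$. Thus $e$ is the largest index at which the coefficients vary on the orbit $KP$. The group acts on the polynomials that agree with $P$ above degree $e$, and this induces an affine action on the coefficient of $T^e$. The induced action depends only on $KP$. Its linear part is known, so its value on a generator $h$ can be read off from $P$ and $hP$. It does not fix the coefficient $P_e$. Locating $P_e$ therefore gives a coset of a *proper* subgroup of $K$ that depends equivariantly on $P$.

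**Lemma 7.** *Let $X$ be a keyed set of $m$ records over a Frobenius line $E$. In time $m\ell^{O(1)}$, locating $X$ under $K$ reduces to locating keyed sets over $E$, with at most $m$ records in total, under proper subgroups of $K$.*

*Proof.* Let $q=|E|$, a power of $p$. Locate each record separately. Let $Y$ be the set of keys of the records with the least canonical form.

**Case 1: $Y\ne E$.** Put $P(T)=\prod_{y\in Y}(T-y)$. The polynomial that belongs to $hY$ is $\chi(h)^{|Y|}P(h^{-1}T)$. This formula defines a linear action that does not increase degrees. Since $K$ is transitive on $E$, it does not fix $P$.

Compute the images of $P$ under the generators by fast multiplication, and apply the leading-coefficient step. The coefficient of $T^e$ lies in a scalar space with character $\chi^{|Y|-e}$, so Lemma 2 locates it. Refinement leaves one keyed set and a proper subgroup.

In the remaining cases $Y=E$. Then $m=q$, and all records have the same canonical form. Let $H$ be its stabiliser in $K$, and let $y_0$ be its key. Put
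$$Z=K/H,\qquad \kappa(gH)=gy_0,\qquad \Phi=K\cap F.$$
The map $\kappa:Z\to E$ is equivariant. The record with key $y$ has been assigned a coset $z_y\in\kappa^{-1}(y)$. The group $\Phi$ is nilpotent and normal in $K$.

**Case 2: $Y=E$ and $H\Phi\ne K$.** Group the records by the coset $z_y\Phi=gH\Phi$. Locate each part by refining with this coset. This takes one call under the proper subgroup $H\Phi$ for each part.

Replace each part by the record that consists of the key $gHF$ and the tag of the part. These keys are distinct, because $gHF\cap K=gH\Phi$. As in Algorithm 1, it suffices to locate the new keyed set. Lemma 6(2) does this.

**Case 3: $Y=E$ and $H\Phi=K$.** Now $\Phi$ is transitive on $Z$, and hence on $E$. Its image in $E\rtimes C$ is a transitive normal subgroup, so it contains all translations. This image is nilpotent, whereas $E\rtimes C'$ has trivial centre for $1\ne C'\le C$. So the image consists exactly of the translations. It follows that the kernel $L$ of $\Phi$ on $E$ is transitive on each fibre of $\kappa$.

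If the fibres are singletons, then $X$ is a whole $K$-orbit of records, and we return $K$. Otherwise put $L_j=L\cap N_j$. These subgroups are normal in $K$. Choose the largest $j$ for which $L_j$ is transitive on the fibres, and put $Z'=K/HL_{j+1}$. The map $\kappa$ factors through $Z'$, and the fibres of $Z'\to E$ have more than one element.

By (P4), $[\Phi,L_j]\le L_{j+1}$. So the actions of $L_j$ and $\Phi$ on $Z'$ commute. Since $\Phi$ is transitive, all points of $Z'$ have the same stabiliser in $L_j$. Let $U$ be the quotient of $L_j$ by this stabiliser. Then $U$ acts regularly on each fibre, and it is a nontrivial $K$-invariant section of $M_j$. The factor $M_j$ lies inside $F$, so $U$ is an elementary abelian $r$-group for some prime $r$.

Each fibre corresponds to a coset of $HL_j$. Use the standard representative of this coset to identify the fibre with $U$. The images of the $z_y$ now form a function $\sigma:E\to U$. This function depends equivariantly on $X$, where $K$ acts on functions by
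$$(h\sigma)(y)=h\cdot\sigma(h^{-1}y)+\gamma_h(y).\tag{4}$$
Here $\gamma_h$ is the image of the zero function. We can tabulate $\sigma$, and $\gamma_h$ for all generators $h$, in time $q\ell^{O(1)}$. An element of $L_j$ with image $u\in U$ adds $u$ to every value of $\sigma$. In particular, $K$ does not fix $\sigma$.

*Suppose that $r\ne p$.* Summing (4) over $y$ gives an affine action of $K$ on $U$ for which $\sum_y\sigma(y)$ is equivariant. An element of $L_j$ with image $u\ne0$ changes this sum by $qu\ne0$. We locate the sum by (S2) and Lemma 2. This gives a coset of a proper subgroup, and we refine.

*Suppose that $r=p$.* Interpolate $\sigma$, and its images under the generators, by polynomials of degree less than $q$ with coefficients in $U\otimes_{\mathbb F_p}E$. Formula (4) extends to all such polynomials, and its linear part does not increase degrees. The leading-coefficient step gives an affine action on $U\otimes E$, with linear part $h\otimes\chi(h)^{-e}$, and a coefficient that this action does not fix.

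To locate this one coefficient, branch to $\ker\chi$. Under $\ker\chi$, an $\mathbb F_p$-basis of $E$ turns the coefficient into a small tuple of points of spaces of type (S2). So each branch takes small time, by Lemma 3. There are $|C|<q=m$ branches. Again we obtain a coset of a proper subgroup, and we refine. ∎

**Lemma 8.** *For all $H,K\le G$, a keyed set of $m$ records over $G/H$ can be located under $K$ in time $m\ell^{O(1)}$.*

*Proof.* By Lemma 4 and the proof of Lemma 6, it suffices to treat keyed sets over scalar spaces. A space of dimension zero carries a single record. In dimension at least two, we apply Algorithm 1 along a subspace. On a line, we apply Lemma 6(1) or Lemma 7.

Let $a\ge1$ be the dimension over $\mathbb F_p$. A split divides $a$ into two positive summands. Lemma 7 keeps $a$ and at least halves $|K|$. Its use of Lemma 6(2) is not part of this recursion, since that lemma never meets a Frobenius line. By induction, the cost per record is at most $(2a-1)(1+\log|K|)$ small units. ∎

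**Summing up: proof of Theorem 1.** We process the nodes of the syntax tree in order of height. Each node receives a pair $(\rho,\text{coset})$. We maintain three properties: the pairs depend equivariantly on $X$; they satisfy (2) for the subobjects at the nodes; and equal integers come with cosets of the same subgroup.

Points are located by (P5), and the other leaves by $G$ itself. The leaves receive their tags.

At an inner node, form the tuple or set of the pairs of its children. A tuple is located by Lemma 3. For a set, group the pairs by their integer. Each group is a set of cosets of one subgroup, so Lemma 8 locates it, with the cosets as keys. Then locate the tuple of the results, ordered by integer.

The nodes of the current height receive the tags of these tuples and sets. We shift the ranks so that different heights use different integers. The three properties follow by induction from (2). A node with $m$ children costs $m\ell^{O(1)}$, including its share of the sorting. So the total time is $s\ell^{O(1)}$.

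The coset $gH$ at the root is equivariant and has the same stabiliser as $X$. Hence $g^{-1}X$ is a canonical form, and $\mathrm{Stab}_G(X)=gHg^{-1}$. To write $g^{-1}X$ in a unique way, list the members of each set in the order of their pairs, translated by $g^{-1}$. Writing out the permutations takes time $n\ell^{O(1)}$. ∎

**Corollary 1.** *Fix $d$. The algorithms in (1) and (2) are deterministic for solvable groups and Monte Carlo otherwise.*

1. *The orbit problem takes time $n|S|\,\mathrm{polylog}\,n$ for $\Gamma_d$ groups of quasi-polynomial order, which include all primitive $\Gamma_d$ groups. It takes time $n^{1+o(1)}|S|$ for $\Gamma_d$ groups of order $2^{n^{o(1)}}$.*
2. *Set stabilisers, centralisers of elements and conjugacy of elements in a $\Gamma_d$ group take nearly linear time. So does the intersection of two $\Gamma_d$ groups.*
3. *A hypergraph on $[n]$ with $m\ge1$ edges can be canonised under a $\Gamma_d$ group in deterministic time $(m+|S|)\,n^{O(1)}$.*

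*Proof.* Part (1) follows from Theorem 1 and Proposition 1.

For (2), encode a permutation $\pi$ as $\{(i,\pi(i)):i\in[n]\}$, so that $G$ acts by conjugation. To intersect $G$ and $G'$, let $G\times G'$ act on two copies of $[n]$, and stabilise the matching between the copies.

For (3), we have $s=O(mn)$ and $\ell=O(n)$. The data of Proposition 2 can be found in deterministic polynomial time [25]. ∎

## 5 Making do with nearly linear preprocessing

We now prove Proposition 4.

**Arithmetic and subgroups: (P1) and (P5).** Encode an element by its images on the base. Sifting turns these images into a word of small length in the strong generators. This gives products, inverses and images of points in small time.

The maps $G_i\to G_i/G_{i+1}$ can also be evaluated in small time. For a factor of bounded order, membership tests suffice. For a factor of prime order $p$, the basic orbits of $G_i$ and $G_{i+1}$ differ at exactly one level. Let $x\in G_i\setminus G_{i+1}$ fix all earlier base points. At that level, the basic orbit of $G_i$ is the disjoint union of the sets $x^eO$, $e\in\mathbb Z_p$, where $O$ is the basic orbit of $G_{i+1}$. We tabulate $e$ for each point. Given $g\in G_i$, we sift it through $G_{i+1}$ down to this level and look up $e$.

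With these maps available, the usual sifting algorithm for a subgroup tower computes all the groups $H\cap G_i$ from generators of $H$ [7]. At a factor of prime order, it stores a single element and uses repeated squaring, as for induced polycyclic sequences [13, Section 8.3]. This takes small time. It gives orders, normal closures, and membership tests with straight-line programs.

Fix a transversal for each factor of the series, using the powers of $x$ for a factor of prime order. Every element then has a coordinate sequence. The standard representative of $gH$ is the one with the least sequence. We find it by multiplying on the right by elements of $H\cap G_0,\,H\cap G_1,\dots$ in turn. To encode $H$, choose generators of its image in each factor by a fixed rule, and list the standard representatives of the corresponding cosets of $H\cap G_{i+1}$.

The same algorithms work in $G\times G$. If $H$ normalises $N$, then sifting in $\{(xh,h):x\in N,\ h\in H\}$ gives $H\cap N$ and the required factorisations. Once (P3) is available, they also work in $(\mathbb F\rtimes\langle\zeta\rangle)\times G$. There, sifting in the graph of a homomorphism gives its kernel and preimages.

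Schreier's lemma handles actions on small sets. Applied to the orbits of $G$ on $[n]$, it gives (P5) in total time $n\ell^{O(1)}$.

**Chief series and frames: (P2).** We can find a chief series of any $K\le G$ in time $n\ell^{O(1)}$. Refine $(K\cap G_i)$ to a composition series, and take the normal closures of its terms in $K$. Each nontrivial factor of the new series is generated by the conjugates of a simple subnormal subgroup. So it is a nonabelian chief factor or a $p$-group. We split the $p$-groups into elementary abelian factors using commutators and $p$-th powers, and then into irreducible modules using Rónyai's algorithm.

For a nonabelian factor, the conjugates of the simple subgroup form the frame. For an abelian factor we use the following lemma, which is proved in the appendix.

**Lemma 9.** *Let $M$ be an abelian chief factor of $G$. In time $n\ell^{O(1)}$ one can find a subgroup $K$ of small index and an irreducible $K$-submodule $W\le M$ that has dimension one over the field $\mathbb F=\mathrm{End}_K(W)$.*

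The frame is $D=G/K$, with $W_{gK}=gWg^{-1}$.

**Logarithms: (P3).** Write $\mathbb F=\mathbb F_p(\theta)$, of degree $a$. Let $Q$ be the least power of $p$ that exceeds $a^2$, so that $Q\le pa^2$.

The nonzero elements of $\theta+\mathbb F_Q$ generate $\mathbb F_Q(\theta)^*$. This is clear if $\theta\in\mathbb F_Q$. Otherwise, a nontrivial character that is trivial on all of them would have sum $Q$, contradicting (1). Their norms therefore generate $\mathbb F^*$.

For each prime $r$ dividing both $|G|$ and $|\mathbb F^*|$, we search these norms for one that is not an $r$-th power. A suitable power of it generates the Sylow $r$-subgroup. The product of these generators is $\zeta$. We also tabulate the $r\le n$ roots of unity of order dividing $r$. The Pohlig–Hellman method [22] then computes logarithms to the base $\zeta$ in small time. The two factors of $v$ in (P3) are fixed powers of $v$.

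**The subgroup $F$: (P4).** Start with any chief series and its frames. Let $\Omega$ be the disjoint union of the index sets $D$ of the abelian factors and of the simple groups $W_i$ of the nonabelian factors. This is a small $G$-set. Let $R$ be the kernel of $G$ on $\Omega$.

Let $F$ consist of the elements of $R$ that act trivially on every abelian $W_i$. It is computed by (P1). It is normal in $G$ and centralises every factor of the series. By the Jordan–Hölder theorem, it centralises every chief factor of $G$.

Replace the series by the one formed from the groups $N_jF$ and $N_j\cap F$, and compute frames and tables for it. We keep the original $\Omega$ and $R$. The group induced on a new abelian $W_i$ by the stabiliser of $i$ is cyclic, and it is generated by an eigenvalue of an element of $G$. So the following lemma completes the proof of Proposition 4.

**Lemma 10.** *Every eigenvalue of an element $g\in G$ on an abelian chief factor $M$ of $G/F$ has order at most $|\Omega|^2$.*

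*Proof.* By the Jordan–Hölder theorem, we may assume that $M$ is a factor of $R/F$ or of $G/R$.

The group $R/F$ embeds equivariantly in $\prod_iC_i$, where $i$ runs over the original abelian frames and $C_i$ is the group that $R$ induces on $W_i$. Each $\langle g\rangle$-composition factor of $R/F$ occurs in $\prod_{i\in O}C_i$ for some cycle $O$ of $g$. The element $g^{|O|}$ fixes each $i\in O$ and acts on $W_i$ by a scalar. So it centralises this product, and the eigenvalue has order dividing $|O|$.

Now let $M=Q_1/Q_2$ be a $p$-factor of $G/R\le\mathrm{Sym}(\Omega)$, and let $P$ be a Sylow $p$-subgroup of $Q_1$. The group $Q_1$ acts trivially on $M$. By the Frattini argument, we may therefore assume that $g$ normalises $P$. Then $M$ is a $g$-equivariant quotient of $P$.

The elements $x-1$, for $x\in P$, generate a nilpotent algebra $J\subseteq\mathrm{End}(\mathbb F_p^\Omega)$. Put $P_k=P\cap(1+J^k)$. The map $x\mapsto x-1$ embeds $P_k/P_{k+1}$ equivariantly in $J^k/J^{k+1}$. So every eigenvalue of $g$ on $M$ is an eigenvalue of $g$ on $\mathrm{End}(\mathbb F_p^\Omega)$. This is the permutation module of $\Omega\times\Omega$, where all eigenvalues have order at most $|\Omega|^2$. ∎

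## 6 Future work

Proposition 3 suggests that the exponent of $\log|G|$ must be at least one, while our exponent is large and depends on $d$. Can canonical forms under solvable groups be computed in time $n\log|G|\,\mathrm{polylog}\,n$ after preprocessing?

It would also be interesting to allow composition factors of Lie type and bounded rank. The first case is $\mathrm{PGL}(2,q)$ acting on the projective line, for which one needs an analogue of Lemma 7.

## References

1. L. Babai, P. J. Cameron, P. P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79 (1982).
2. L. Babai, G. Cooperman, L. Finkelstein, Á. Seress. Nearly linear time algorithms for permutation groups with a small base. *ISSAC* 1991.
3. L. Babai, E. M. Luks. Canonical labeling of graphs. *STOC* 1983.
4. R. Beals, Á. Seress. Structure forest and composition factors for small base groups in nearly linear time. *STOC* 1992.
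5. E. M. Clarke, E. A. Emerson, S. Jha, A. P. Sistla. Symmetry reductions in model checking. *CAV* 1998.
6. E. M. Clarke, S. Jha, R. Enders, T. Filkorn. Exploiting symmetry in temporal logic model checking. *Formal Methods in System Design* 9 (1996).
7. M. Furst, J. Hopcroft, E. M. Luks. Polynomial-time algorithms for permutation groups. *FOCS* 1980.
8. J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.
9. S. P. Glasby, M. C. Slattery. Computing intersections and normalizers in soluble groups. *J. Symbolic Comput.* 9 (1990).
10. M. Grohe, D. Neuen, P. Schweitzer. A faster isomorphism test for graphs of small degree. arXiv:1802.04659.
11. M. Hajiaghayi, M. JafariRaviz. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399.
12. M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC* 2015; arXiv:1511.06773.
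13. D. F. Holt, B. Eick, E. A. O'Brien. *Handbook of Computational Group Theory*. Chapman & Hall/CRC, 2005.
14. R. M. Karp, R. E. Miller, A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. *STOC* 1972.
15. N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.* 2 (1989).
16. A. W. Lin, S. Zhou. A linear-time algorithm for the orbit problem over cyclic groups. arXiv:1411.3164.
17. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25 (1982).
18. E. M. Luks. Computing in solvable matrix groups. *FOCS* 1992.
19. E. M. Luks, T. Miyazaki. Polynomial-time normalizers. *Discrete Math. Theor. Comput. Sci.* 13 (2011).
20. G. L. Miller. Isomorphism of graphs which are pairwise $k$-separable. *Information and Control* 56 (1983).
21. D. Neuen. Hypergraph isomorphism for groups with restricted composition factors. arXiv:2002.06997.
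22. S. Pohlig, M. Hellman. An improved algorithm for computing logarithms over GF($p$) and its cryptographic significance. *IEEE Trans. Inform. Theory* 24 (1978).
23. L. Rónyai. Computing the structure of finite algebras. *J. Symbolic Comput.* 9 (1990).
24. P. Schweitzer, D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. *STOC* 2019; arXiv:1806.07466.
25. Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
26. C. C. Sims. Computing the order of a solvable permutation group. *J. Symbolic Comput.* 9 (1990).

## Appendix A: Completing the proof of Lemma 9

The argument is a form of the Clifford-theoretic reduction in [18, 19].

The *degree* of an irreducible $\mathbb F_pK$-module $W$ is its dimension over the field $\mathrm{End}_K(W)$. This equals the dimension of its absolutely irreducible constituents. Hence, if a group acts linearly on an $e'$-dimensional space over a finite extension of $\mathbb F_p$, then every irreducible $\mathbb F_p$-submodule has degree at most $e'$.

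We start with $K=G$ and $W=M$. Suppose that $W$ has degree $e>1$, and put $E=\mathrm{End}_K(W)$. We shall find a number $u\ge2$, a subgroup $K'\le K$ of index $u^{O(1)}$, and an irreducible $K'$-submodule of $W$ of degree at most $e/u$. Repeating this step reaches degree one. The product of the numbers $u$ is at most $\dim M$, so the total index is $(\dim M)^{O(1)}$.

Compute a chief series of $K$, and take its last term that does not act on $W$ by scalars from $E$. Let $B$ be the image of this term in $\mathrm{GL}_E(W)$, and put $Z=B\cap E^*$. Then $B/Z$ is isomorphic to a chief factor of $K$. Let $\mathcal A$ be the $E$-span of $B$. By Clifford's theorem this algebra is semisimple, and $K$ acts on it by conjugation. Let $\mathcal Z$ be its centre.

**Case 1: $u:=\dim_E\mathcal Z>1$.** Since $W$ is irreducible, $K$ permutes the primitive idempotents of $\mathcal Z$ transitively. Suppose that there are $k$ of them, and let $\epsilon$ be one. The field $\epsilon\mathcal Z$ has degree $u/k$ over $E$. So its pointwise stabiliser $K'$ has index at most $k\cdot(u/k)=u$. The group $K'$ acts linearly on $\epsilon W$, which has dimension $e/u$ over $\epsilon\mathcal Z$. Take any irreducible $K'$-submodule of $\epsilon W$.

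**Case 2: $\mathcal Z=E$.** Now $\mathcal A$ is the algebra of all $u\times u$ matrices over $E$, for some $u\ge2$, and $Z$ is the centre of $B$. Let $K'$ consist of the elements of $K$ that centralise $B$. If $\epsilon$ is a primitive idempotent of $\mathcal A$, then $\epsilon W$ is $K'$-invariant and has dimension $e/u$ over $E$. Take any irreducible $K'$-submodule of $\epsilon W$.

It remains to bound $|K:K'|$, which is the number of automorphisms that $K$ induces on $B$. These automorphisms fix $Z$ pointwise. Those that are also trivial on $B/Z$ correspond to homomorphisms from $B/Z$ to the cyclic group $Z$.

*Suppose that $B/Z$ is abelian.* Elements in distinct cosets of $Z$ are eigenvectors, with distinct characters, for the conjugation action of $B$ on $\mathcal A$. They are therefore linearly independent, and so
$$|\mathrm{Hom}(B/Z,Z)|\le|B/Z|\le u^2.$$
The group $K$ acts irreducibly on $B/Z$, so the associated affine group is primitive. By Proposition 1, $K$ induces at most $u^{2c}$ automorphisms on $B/Z$. Hence $|K:K'|\le u^{2c+2}$.

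*Suppose that $B/Z$ is a product of $k$ nonabelian simple groups.* Then $\mathrm{Hom}(B/Z,Z)$ is trivial. The simple factors have bounded order. Applying Proposition 1 to the action on these factors gives $|K:K'|=2^{O(k)}$.

Let $B_1,\dots,B_k$ be the derived groups of the preimages of the simple factors. They are perfect, and they commute pairwise by the three subgroups lemma. Together with $Z$ they generate $B$. The $E$-span of each $B_i$ is semisimple, by Clifford's theorem, and noncommutative. Its centre commutes with all of $B$, and therefore equals $E$. So $\mathcal A$ is a tensor product of $k$ matrix algebras, each of degree at least two. Thus $u\ge2^k$, and $|K:K'|=u^{O(1)}$.

In both cases $K'$ is the stabiliser of a small tuple of matrices whose orbit is small. So it can be computed in small time. The chief series, the idempotents and the irreducible submodule take time $n\ell^{O(1)}$. There are at most $\log\dim M$ rounds. ∎
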